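\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\oR}{\overline{R}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\alg}{\texttt{HINF}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{The best of both worlds against adaptive adversaries: tight bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a $K$-armed bandit algorithm, {\alg} (Harmonic INF), whose expected regret after $n$ rounds is $O(\sqrt{nK\log K})$ against adaptive adversaries and $O(H\log^2 n)$ for stochastic rewards, where $H$ is the sum of the inverse gaps. Tuned for confidence $1-\delta$, its regret is $O(\sqrt{nK\log(K/\delta)})$ and $O(H\log n\cdot\log(K\log(n)/\delta))$, respectively. The adversarial bounds are the minimax rates, which earlier algorithms with guarantees of this kind missed by factors growing with $n$. We also prove that both stochastic bounds are optimal up to constants, even if adversarial regret $n^{0.99}$ is allowed. In particular, at any fixed confidence $\delta\le 1/8$, the optimal stochastic regret of an algorithm that withstands adaptive adversaries is $\Theta(H\log n\log\log n)$.
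\end{abstract}

\section{Introduction}

In the multi-armed bandit (MAB) problem, an algorithm repeatedly picks one of $K$ arms and sees the reward of that arm only. The rewards are either drawn i.i.d.\ from unknown distributions or chosen by an adversary who reacts to the algorithm's past actions. Figure~\ref{fig:game} gives the protocol and the two notions of regret. In the stochastic model, let $\Delta_i=\mu^*-\mu_i$ be the gap of arm $i$, let $\Delta$ be the smallest positive gap, and put
\[
H=\sum_{i:\,\Delta_i>0}\frac1{\Delta_i}\;\le\;\frac K\Delta .
\]

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.94\textwidth}\small
There are $K$ arms and $n$ rounds, $n\ge K\ge 2$. In round $t=1,\dots,n$:
\begin{itemize}\itemsep0pt
\item[(1)] The algorithm computes a distribution $p_t$ on $[K]=\{1,\dots,K\}$ from its past observations.
\item[(2)] The environment fixes rewards $g_t\in[0,1]^K$. In the \emph{adversarial model} they may depend on all earlier rounds and on private randomness. In the \emph{stochastic model} each $g_{i,t}$ is an independent sample from a fixed distribution with mean $\mu_i$, and $\mu^*=\max_i\mu_i$.
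\item[(3)] An arm $I_t\sim p_t$ is drawn with fresh randomness, and the algorithm observes $g_{I_t,t}$.
\end{itemize}
The regret in the adversarial and in the stochastic model is, respectively,
\[
R_n=\max_{i\in[K]}\sum_{t=1}^n g_{i,t}-\sum_{t=1}^n g_{I_t,t},
\qquad
\oR_n=\sum_{t=1}^n(\mu^*-\mu_{I_t}).
\]
\end{minipage}}
\caption{The protocol and the two reward models.}
\label{fig:game}
\end{figure}

If the model is known in advance, the optimal stochastic regret has order $H\log n$ \citep{LR85,ACF02}. The optimal adversarial regret at confidence $1-\delta$ has order $\sqrt{nK\log(K/\delta)}$ \citep{ACFS02,CL06,BCC26}. \citet{BS12} showed that a single algorithm, \texttt{SAO}, comes within logarithmic factors of both rates. Their main theorem gives
\[
\E[R_n]=O\big(\sqrt{nK}\,\log^{3/2}(n)\log K\big)
\qquad\text{and}\qquad
\E[\oR_n]=O\big(\tfrac K\Delta\log^2(n)\log K\big),
\]
together with high-probability versions. They left open which of the logarithmic factors are needed.

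Much of the later progress concerns the \emph{pseudo-regret} $\max_i\E[\sum_t (g_{i,t}-g_{I_t,t})]$, for which no extra factor is needed \citep{ZS21}. Against an adaptive adversary this is a much weaker criterion than $R_n$. Indeed, \citet{AC16} proved that every algorithm with $O(\log n)$ stochastic regret can be forced to have $\E[R_n]\ge n^{1-o(1)}$. For $R_n$ itself, the best bounds we know of are due to \citet{LLWZZ21}, and they still exceed the minimax rate by a factor that grows with $n$ (Table~\ref{tab:compare}). This leaves the following question.
\begin{quote}
Can an algorithm have minimax-optimal regret against adaptive adversaries and polylogarithmic regret for stochastic rewards? If so, how small can the latter be?
\end{quote}
We answer both parts up to constant factors. Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

\begin{theorem}\label{thm:upper}
There is an algorithm {\alg} (Algorithm~\ref{alg:hinf}), which does not need to know $n$, with the following guarantees. The best arm need not be unique.
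\begin{itemize}
\item[(a)] With parameters depending only on $K$, it achieves
\[
\E[R_n]=O\big(\sqrt{nK\log K}\big)
\qquad\text{and}\qquad
\E[\oR_n]=O\big(H\log^2 n\big)
\]
in the adversarial and the stochastic model, respectively.
\item[(b)] With parameters depending only on $K$ and $\delta\in(0,1)$, with probability at least $1-\delta$ it achieves
\[
R_n=O\big(\sqrt{nK\log(K/\delta)}\big)
\qquad\text{and}\qquad
\oR_n=O\Big(H\log n\cdot\log\frac{K\log n}{\delta}\Big)
\]
in the respective models. The second bound also holds for $\E[\oR_n]$.
\end{itemize}
\end{theorem}

Neither stochastic bound can be improved, even on a single instance and under a far weaker adversarial requirement.

\begin{theorem}\label{thm:lower}
Fix $\alpha\in[\frac12,1)$ and a stochastic instance with Bernoulli rewards whose means lie in $[\frac14,\frac12]$. There is $n_0$ such that the following holds for all $n\ge n_0$ and every algorithm.
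\begin{itemize}
\item[(a)] If $\E[R_n]\le n^\alpha$ against every adversary, then on this instance $\E[\oR_n]=\Omega\big((1-\alpha)^2H\log^2 n\big)$.
\item[(b)] If $\exp(-n^{1/3})\le\delta\le\frac18$ and $\P(R_n>n^\alpha)\le\delta$ against every adversary, then on this instance
\[
\E[\oR_n]=\Omega\Big((1-\alpha)\,H\log n\cdot\log\frac{K\log n}{\delta}\Big).
\]
\end{itemize}
For instances in which $K-1$ arms have the same gap $\Delta$, the threshold $n_0$ depends only on $\alpha$ and $\Delta$.
\end{theorem}

The last sentence lets $K$ grow with $n$, so the factor $K$ inside the logarithm is needed as well. We prove Theorem~\ref{thm:upper} in Section~\ref{sec:upper} and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
 & adversarial regret $R_n$ & stochastic regret $\oR_n$\\
\midrule
\citet{BS12} & $\sqrt{nK\log(n/\delta)}\,\log n\,\log K$ & $\frac K\Delta\log K\,\log^2(n/\delta)$\\
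\citet{LLWZZ21}, unique best arm & $\sqrt{nK\log(n/\delta)\log n}$ & $H\log n\,\log(n/\delta)$\\
Theorem~\ref{thm:upper}(b) & $\sqrt{nK\log(K/\delta)}$ & $H\log n\,\log(K\log(n)/\delta)$\\
\bottomrule
\end{tabular}
\caption{Bounds holding with probability $1-\delta$. The first two rows omit additive terms of lower order in $n$; the last row has none.}
\label{tab:compare}
\end{table}

\xhdr{Discussion.}
Adapting to stochastic rewards costs only a constant factor in the adversarial model. Withstanding adaptive adversaries costs a factor $\log(K\log(n)/\delta)$ in the stochastic model, or a factor $\log n$ if the guarantee is to hold in expectation. This cost has the same order whether one asks for the minimax rate or only for $n^{0.99}$. It also remains unbounded when $\delta$ is constant: an algorithm with $O(\log n)$ stochastic regret cannot ensure $R_n\le n^{0.99}$ even with probability $7/8$.

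We have not optimized the constants, and we do not determine the sharp ones. Note also that parts (a) and (b) of Theorem~\ref{thm:upper} use different parameters.

\xhdr{Related work.}
\texttt{SAO} runs statistical tests and switches to an adversarial algorithm when one of them fails. The algorithms of \citet{AC16} and \citet{LLWZZ21} also rely on tests. The former bounds pseudo-regret. The latter treats linear bandits, and Table~\ref{tab:compare} specializes it to MAB; with $\delta=1/n$ it gives $\E[R_n]$ of order $\sqrt{nK}\log n$.

A second line of work modifies adversarial algorithms directly and bounds pseudo-regret \citep{SS14,SL17,WL18,ZS21}. Our algorithm is built on the implicitly normalized forecaster (INF) of \citet{AB10}, in the anytime form Tsallis-INF of \citet{ZS21}. We use the self-bounding argument of \citet{WL18} and \citet{ZS21}. To allow several best arms, we compare the algorithm with a copy restricted to those arms. This idea is due to \citet{Ito21} and was developed by \citet{JLL23}.

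Adding a bonus $\gamma/p_{i,t}$ to the reward estimates is the device behind \texttt{Exp3.P} \citep{ACFS02}; see \citet{AR09} and \citet{ZL22} for extensions. Cumulative bonuses of order $(\sum_t 1/p_{i,t})^{1/2}$ appear in \citet{DWZ23}, where they offset the regret of base algorithms in a pseudo-regret reduction. Here such a bonus serves as a confidence radius for every arm.

On the negative side, \citet{AC16} showed for two arms that stochastic regret $O(\log^\beta n)$ with $\beta<2$ rules out good bounds on $R_n$, in expectation or with polynomially small $\delta$. \citet{LLWZZ21} extended the high-probability statement to linear bandits. Theorem~\ref{thm:lower}(a) is a modest sharpening of these results, and we borrow the geometric phases of \citet{AC16}. The new feature of Theorem~\ref{thm:lower}(b) is the term $K\log n$ inside the logarithm. Our adversary splits a reward distribution into two components with the right average, much as in the splitting lemma of \citet{AM95}.

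The optimality of our adversarial bounds follows from \citet{BCC26}. For all sufficiently small $\delta$ and large $n$, they show that an adaptive adversary can force $R_n=\Omega(\sqrt{nK\log(K/\delta)})$ with probability at least $\delta$. Their construction also yields $\E[R_n]=\Omega(\sqrt{nK\log K})$. Our proofs do not use these facts.

\xhdr{High-level ideas.}
This outline is informal. The usual estimate of the cumulative reward of arm $i$ has variance about $V_{i,t}=\sum_{u\le t}1/p_{i,u}$. To turn it into an upper confidence bound we add about $\sqrt{LV_{i,t}}$, where $L$ is a confidence parameter. Paid in installments, this bonus costs the algorithm about $\sqrt{Lh_{i,t}/t}$ in round $t$, where $h_{i,t}=t/V_{i,t}$ is the \emph{harmonic mean} of the past probabilities of arm $i$.

Harmonic means can be summed in two directions. Their sum over arms is at most $1$, which bounds the total cost by $O(\sqrt{nKL})$. Their sum over rounds is at most $2\sum_t p_{i,t}$. Hence the cost of a suboptimal arm can be charged to the regret that this arm causes, which gives $O(LH\log n)$. The parameter $L$ must also pay for a union bound over the scales of $V_{i,t}$. We increase it only as $V_{i,t}$ grows beyond $Kt$, where the installments are already cheap. This is why $n$ appears in no logarithm of the adversarial bound.

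For the lower bound, cut time into $\Theta(\log n)$ phases of geometrically growing length. In each phase, with small probability, the adversary makes a bad arm the best one. Otherwise it makes that arm slightly worse, so that the observations have \emph{exactly} the same law as in the stochastic instance. The algorithm therefore learns nothing from failed attacks. It must be ready for one attack per arm and phase, and may miss each with probability only about $\delta/(K\log n)$.

\section{Preliminaries}\label{sec:prelims}

Logarithms are natural, and $C$ denotes an absolute constant whose value may change between occurrences. We write $\E_t$ for expectation conditional on the first $t-1$ rounds. For arm $i$ and round $t$, let $\tg_{i,t}=g_{i,t}\mathbf 1_{\{I_t=i\}}/p_{i,t}$ and
\[
G_{i,t}=\sum_{u\le t}g_{i,u},\qquad
\tG_{i,t}=\sum_{u\le t}\tg_{i,u},\qquad
V_{i,t}=\sum_{u\le t}\frac1{p_{i,u}},\qquad
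T_i(t)=\sum_{u\le t}\mathbf 1_{\{I_u=i\}}.
\]

Given scores $U\in\mathbb R^K$ and a temperature $a>0$, let $x=x(U,a)$ be the unique number larger than $\max_iU_i$ with $\sum_i a^2/(x-U_i)^2=1$. Define the following functions of $(U,a)$:
\[
D_i=x-U_i,\qquad q_i=\frac{a^2}{D_i^2},\qquad A=\sum_i q_i^{3/2},\qquad F=x+a\sum_i\sqrt{q_i}.
\]
Thus $q$ is a probability vector. We call $F$ the \emph{potential}, and write $\partial_i$ for $\partial/\partial U_i$. We will twice use the bound
\begin{equation}\label{eq:A}
q_i\sqrt{q_j}\le \max_k q_k^{3/2}\le A\qquad\text{for all }i,j.
\end{equation}
The next two lemmas are standard, and are proved in Appendix~\ref{app:standard} for completeness. The first also holds for a single arm. Part (b) of the second is an inequality of \citet{Knopp28}.

\begin{lemma}\label{lem:potential}
\begin{itemize}\itemsep0pt
\item[(a)] $F(U,a)$ is the maximum of $\langle y,U\rangle+2a\sum_i\sqrt{y_i}$ over probability vectors $y$.
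\item[(b)] The functions $x$ and $F$ are smooth, $x$ is nondecreasing in $a$ and in each $U_i$, and
\[
\partial_i x=\frac{q_i^{3/2}}A,\qquad
\partial_iF=q_i,\qquad
\partial_aF=2\sum_i\sqrt{q_i},\qquad
\partial_i^2F=\frac2a\,q_i^{3/2}\Big(1-\frac{q_i^{3/2}}A\Big).
\]
\item[(c)] For $\kappa>0$ and $c\in\mathbb R$, replacing $(U,a)$ by $(\kappa U+c\mathbf 1,\kappa a)$ preserves $q$ and turns $F$ into $\kappa F+c$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:harmonic}
(a) $\sum_{i} t/V_{i,t}\le1$ for every $t$. \quad
(b) $\sum_{t\le m}t/V_{i,t}\le2\sum_{t\le m}p_{i,t}$ for every $i$ and $m$.
\end{lemma}

\section{The {\alg} algorithm}\label{sec:upper}

The algorithm takes a number $L\ge1$ and a nondecreasing function $f$ on $[0,\infty)$ with $0\le f(v)\le v$. It uses the sequences
\[
s_t=t+2K\ge5,\qquad a_t=30\sqrt{Ls_t}.
\]
In each round, the score of each arm receives the reward estimate and two nonnegative bonuses. The bonus $\gamma_{i,t}/p_{i,t}$ makes the score optimistic. The bonus $D_{i,t}/s_t$ pulls the scores slightly together, and is needed only for the high-probability bound in the stochastic model.

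\begin{algorithm}[ht]
\caption{{\alg} with parameters $L$ and $f$}\label{alg:hinf}
\begin{algorithmic}[1]
\State $U_{i,0}\gets0$ and $V_{i,0}\gets0$ \Comment{Assignments are made for all arms $i$}
\For{$t=1,2,\dots$}
\State $q_{i,t}\gets q_i(U_{t-1},a_t)$ and $D_{i,t}\gets D_i(U_{t-1},a_t)$
\State $p_{i,t}\gets(1-K/s_t)\,q_{i,t}+1/s_t$
\State Draw $I_t\sim p_t$ and observe $g_{I_t,t}$
\State $V_{i,t}\gets V_{i,t-1}+1/p_{i,t}$
\State $\gamma_{i,t}\gets6\sqrt{\big(L+f(V_{i,t}/(Kt))\big)/V_{i,t}}$
\State $U_{i,t}\gets U_{i,t-1}+D_{i,t}/s_t+\tg_{i,t}+\gamma_{i,t}/p_{i,t}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:precise}
Let $Q=H\,(1+\log n)\,(L+f(2n))$.
\begin{itemize}
\item[(a)] In the stochastic model, for all $L$ and $f$ as above, $\E[\oR_n]\le CQ$, and $\oR_n\le CQ$ with probability at least $1-2e^{-L}$.
\item[(b)] In the adversarial model, if $L=\log(2K)$ and $f(v)=\log(1+v)$, then $\E[\max(R_n,0)]\le C\sqrt{nKL}$.
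\item[(c)] In the adversarial model, if $L=\log(2K/\delta)$ and $f(v)=\log(1+\log(1+v))$, then $R_n\le C\sqrt{nKL}$ with probability at least $1-\delta$.
\end{itemize}
\end{theorem}

Since $n\ge K\ge2$, the parameters in (b) give $Q=O(H\log^2n)$. Those in (c) give $Q=O(H\log n\cdot\log(K\log(n)/\delta))$ and $2e^{-L}\le\delta$. So Theorem~\ref{thm:precise} implies Theorem~\ref{thm:upper}.

Section~\ref{sec:conc} shows that the bonuses cover the estimation errors, and Section~\ref{sec:round} shows that $q$ changes little within a round. Sections~\ref{sec:stoch} and~\ref{sec:adv} then treat the two models. We use the following consequences of the definitions freely:
\begin{equation}\label{eq:basic}
p_{i,t}\ge q_{i,t}/2,\qquad p_{i,t}\ge1/s_t,\qquad 1/p_{i,t}\le V_{i,t}\le t\,s_t .
\end{equation}

\subsection{Concentration inequalities}\label{sec:conc}

We use two classical inequalities. By \emph{Ville's inequality}, a nonnegative supermartingale started at $1$ ever reaches $y$ with probability at most $1/y$. By the \emph{Hoeffding--Azuma inequality}, a sum of $m$ martingale differences, each confined to a predictable interval of length $1$, is at least $z\ge0$ with probability at most $e^{-2z^2/m}$.

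Let $B_{i,n}=\sum_{t\le n}\gamma_{i,t}/p_{i,t}$, and let $E_i=G_{i,n}-\tG_{i,n}-B_{i,n}$ be the estimation error that this bonus fails to cover.

\begin{lemma}\label{lem:optimism}
Put $f_0=0$ and $f_k=f(2^{k-1})$ for $k\ge1$. In the adversarial model, for every arm $i$ and all $u\ge0$,
\[
\P\big(E_i>\sqrt{8nKL}+u\big)\le e^{-2L}\sum_{k\ge0}\exp\Big(-2f_k-\frac{u^2}{2^{k+2}nK}\Big).
\]
\end{lemma}

\begin{proof}
Let $\lambda>0$, and condition on the first $t-1$ rounds and on $g_t$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, the conditional mean of $e^{-\lambda\tg_{i,t}}$ is at most $\exp(-\lambda g_{i,t}+\lambda^2/(2p_{i,t}))$. Hence $\E\exp(\lambda(G_{i,n}-\tG_{i,n})-\lambda^2V_{i,n}/2)\le1$. Markov's inequality with $\lambda=z/v$ gives
\begin{equation}\label{eq:subgauss}
\P\big(G_{i,n}-\tG_{i,n}\ge z,\ V_{i,n}\le v\big)\le e^{-z^2/(2v)}\qquad\text{for all }z,v>0.
\end{equation}

Put $v_k=2^{k+1}nK$ and $z_k=2\sqrt{v_k(L+f_k)}$, so that $z_0=\sqrt{8nKL}$. Let $k\ge0$ be the least index with $V_{i,n}\le v_k$. Suppose that $k\ge1$, and consider the rounds $t\le n$ with $V_{i,t}>V_{i,n}/2$. Their terms $1/p_{i,t}$ sum to at least $V_{i,n}/2$. In each of them $V_{i,t}/(Kt)\ge2^{k-1}$, so $\gamma_{i,t}\ge6\sqrt{(L+f_k)/V_{i,n}}$. As $V_{i,n}>v_k/2$, we get
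\[
B_{i,n}\ge3\sqrt{V_{i,n}(L+f_k)}\ge z_k .
\]
Thus, whether $k=0$ or $k\ge1$, the event $E_i>z_0+u$ implies $G_{i,n}-\tG_{i,n}\ge z_k+u$ and $V_{i,n}\le v_k$. Now take a union bound over $k$ in~\eqref{eq:subgauss}, and use $(z_k+u)^2\ge z_k^2+u^2$.
\end{proof}

\subsection{One round of the algorithm}\label{sec:round}

Fix a round $t$. We pass from $(U_{t-1},a_t)$ to $(U_t,a_{t+1})$ by four moves, each along a straight segment.
\begin{description}\itemsep0pt
\item[Move 1.] Add $D_{i,t}/s_t$ to each $U_i$, and lower the temperature to $a'=(1-1/s_t)a_t$.
\item[Move 2.] Add $\tg_t$ to $U$. Only coordinate $I_t$ changes.
\item[Move 3.] Add $\gamma_{i,t}/p_{i,t}$ to each $U_i$.
\item[Move 4.] Raise the temperature from $a'$ to $a_{t+1}$.
\end{description}
Move 1 is the map of Lemma~\ref{lem:potential}(c) with $\kappa=1-1/s_t$ and $c=x(U_{t-1},a_t)/s_t$. In particular, Move 2 starts with $q=q_t$. Below, symbols without a time index refer to the current point of the path.

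\begin{lemma}\label{lem:round}
\begin{itemize}\itemsep0pt
\item[(a)] During Moves 2 and 3, $q_j\le4q_{j,t}\le8p_{j,t}$ for all $j$.
\item[(b)] During Move 2, $q_j\ge e^{-2}q_{j,t}$ for all $j$.
\item[(c)] During Move 2, with $i=I_t$, we have $\frac12\tg_{i,t}^2\,\partial_i^2F\le Y_t$, where $Y_t:=(s_t\,p_{I_t,t})^{-1/2}\le1$.
\item[(d)] Over Move 4, $\int2\sqrt{q_j}\,da\le360\sqrt{Lp_{j,t}/t}$ for all $j$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $D_j'=a'/\sqrt{q_{j,t}}$ be the value of $D_j$ after Move 1. Since $a'\ge24\sqrt{Ls_t}$, we have $D_j'\ge14\sqrt{Ls_t/p_{j,t}}$. By~\eqref{eq:basic}, $L+f(V_{j,t}/(Kt))\le L+s_t/K\le Ls_t$, so $\gamma_{j,t}\le6\sqrt{Ls_tp_{j,t}}$. Also $1\le\sqrt{Ls_tp_{j,t}}$. Hence Moves 2 and 3 together raise $U_j$ by at most
\[
(1+\gamma_{j,t})/p_{j,t}\le7\sqrt{Ls_t/p_{j,t}}\le D_j'/2 .
\]
The number $x$ does not decrease during Moves 2--4, so $D_j\ge D_j'/2$ throughout these moves. This proves (a).

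For (b), let $i=I_t$. By Lemma~\ref{lem:potential}(b) and~\eqref{eq:A},
\[
\partial_i\log D_j\le\frac{\partial_ix}{D_j}=\frac{q_i\sqrt{q_j}}{A}\cdot\frac1{D_i}\le\frac2{D_i'} .
\]
Move 2 has length at most $D_i'/2$, so $D_j\le eD_j'$ along it.

For (c), part (a) gives $\frac12\tg_{i,t}^2\,\partial_i^2F\le(8p_{i,t})^{3/2}/(a'p_{i,t}^2)$. This is at most $Y_t$ because $8^{3/2}<24$.

For (d), note that $a_{t+1}/a'\le\frac54\sqrt{6/5}\le\sqrt2$. So during Move 4 we have $\sqrt{q_j}\le2a_{t+1}/D_j'\le2\sqrt{2q_{j,t}}\le4\sqrt{p_{j,t}}$. The length of this move is $a_{t+1}-a_t+a_t/s_t\le45\sqrt{L/t}$.
\end{proof}

\subsection{Analysis in the stochastic model}\label{sec:stoch}

Let $S^*$ be the set of optimal arms and $S$ its complement. If $S$ is empty there is nothing to prove, so assume $H\ge|S|\ge1$. Define $x^*$, $D^*$, $q^*$ and $F^*$ as in Section~\ref{sec:prelims}, but using only the arms in $S^*$, and put $q_j^*=0$ for $j\in S$. We track the difference
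\[
W=F-F^*,\qquad W_t=W(U_{t-1},a_t).
\]
By Lemma~\ref{lem:potential}(a), $W\ge0$. The defining equations give $x^*\le x$, so $q_i^*\ge q_i$ for $i\in S^*$. Writing $q(S)=\sum_{j\in S}q_j$, we also have $\sum_{i\in S^*}(q_i^*-q_i)=q(S)$.

Our first lemma bounds the curvature of $W$ along an optimal arm in terms of the suboptimal arms. It is the reason why ties for the best arm cost nothing.

\begin{lemma}\label{lem:curvature}
Let $A_0=\sum_{i\in S^*}q_i^{3/2}$ and $\omega_i=q_i^{3/2}/A_0$. For every $i\in S^*$,
\[
\partial_i^2W\le\frac2a\,q_i\,\omega_i\sum_{j\in S}\sqrt{q_j}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:potential}(b), $\partial_i^2F^*=\frac2a\cdot\frac{yz}{y+z}$ with $y=(q_i^*)^{3/2}$ and $z=\sum_{j\in S^*\setminus\{i\}}(q_j^*)^{3/2}$. This expression is nondecreasing in $y$ and in $z$. Replacing $q^*$ by $q$ therefore gives $\partial_i^2F^*\ge\frac2aq_i^{3/2}(1-q_i^{3/2}/A_0)$. It follows that
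\[
\partial_i^2W\le\frac2a\,q_i^3\Big(\frac1{A_0}-\frac1A\Big)=\frac2a\,q_i\,\omega_i\sum_{j\in S}\frac{q_j\sqrt{q_i}}{A}\,\sqrt{q_j},
\]
and we conclude by~\eqref{eq:A}.
\end{proof}

The second lemma will control the variance of the increments of $W$.

\begin{lemma}\label{lem:variance}
$\displaystyle\sum_{i\in[K]}(q_i-q_i^*)^2/q_i\le4q(S)+16W^2/a^2$.
\end{lemma}

\begin{proof}
Let $\xi=x-x^*$, so that $D_i=D_i^*+\xi$ on $S^*$, and let $\cJ=\{i\in S^*:D_i^*<\xi\}$. The arms in $S$ contribute $q(S)$ to the sum. An arm in $S^*\setminus\cJ$ has $q_i^*\le4q_i$ and contributes at most $3(q_i^*-q_i)$, for a total of at most $3q(S)$. For $i\in\cJ$,
\[
\frac{(q_i^*-q_i)^2}{q_i}=\big(\sqrt{q_i^*}+\sqrt{q_i}\big)^2\Big(\frac{\xi}{D_i^*}\Big)^2\le\frac{4(\xi q_i^*)^2}{a^2}.
\]
So it suffices to show that $\sum_{i\in\cJ}\xi q_i^*\le2W$. Dropping the arms of $S$ from the sum that defines $F$, we get
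\[
W\ge\xi+\sum_{i\in S^*}\Big(\frac{a^2}{D_i}-\frac{a^2}{D_i^*}\Big)
=\xi\sum_{i\in S^*}q_i^*\Big(1-\frac{D_i^*}{D_i}\Big)
\ge\frac\xi2\sum_{i\in\cJ}q_i^* .\qedhere
\]
\end{proof}

Let $q_t^*=q^*(U_{t-1},a_t)$, and define
\[
\rho_t=\sum_{j\in S}p_{j,t}\Delta_j,\qquad
\Gamma_t=\sum_{j\in S}\Big(\gamma_{j,t}+\sqrt{Lp_{j,t}/t}\Big),\qquad
X_t=\langle q_t-q_t^*,\,\tg_t\rangle .
\]
Both $\rho_t$ and $\Gamma_t$ are determined by the first $t-1$ rounds, and $\rho_t=\E_t[\Delta_{I_t}]$.

\begin{lemma}\label{lem:drift}
We have $W_1\le CQ$. There are random variables $Z_t\in[0,1]$, determined by the first $t$ rounds, with $\E_t[Z_t]\le C\Gamma_t$ and
\begin{equation}\label{eq:drift}
W_{t+1}\le(1-1/s_t)\,W_t+X_t+Z_t+360\,\Gamma_t .
\end{equation}
Moreover,
\begin{equation}\label{eq:moments}
X_t\le2,\qquad \E_t[X_t]\le-\rho_t+\Gamma_t,\qquad \E_t[X_t^2]\le16H\rho_t+\frac{W_t^2}{4Ls_t}.
\end{equation}
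\end{lemma}

\begin{proof}
First, $W_1=2a_1(\sqrt K-\sqrt{K-|S|})\le2a_1|S|/\sqrt K\le C|S|\sqrt L\le CQ$.

To prove~\eqref{eq:drift} we follow the four moves. By Lemma~\ref{lem:potential}(c), applied to both $F$ and $F^*$, Move 1 multiplies $W$ by $1-1/s_t$ and preserves $q$ and $q^*$. In Move 3, the derivative $\partial_jW=q_j-q_j^*$ is nonpositive for $j\in S^*$ and at most $8p_{j,t}$ for $j\in S$. So $W$ grows by at most $8\sum_{j\in S}\gamma_{j,t}$. In Move 4 we have $\partial_aW\le2\sum_{j\in S}\sqrt{q_j}$, and Lemma~\ref{lem:round}(d) applies. Moves 3 and 4 thus add at most $360\,\Gamma_t$.

In Move 2, $W$ changes by $X_t$ plus a second-order Taylor remainder. Let $Z_t$ be the positive part of this remainder, so that~\eqref{eq:drift} holds. Since $\partial_i^2F^*\ge0$, Lemma~\ref{lem:round}(c) gives $Z_t\le Y_t\le1$. In particular, the outcomes $I_t\in S$ contribute at most $\sum_{j\in S}\sqrt{p_{j,t}/s_t}\le\Gamma_t$ to $\E_t[Z_t]$.

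Now let $I_t=i\in S^*$, and let $\omega_{i,t}$ be the value of $\omega_i$ at $q=q_t$. By Lemma~\ref{lem:round}(a,b), every $q_j$ stays within a constant factor of $q_{j,t}$ during Move 2. Lemma~\ref{lem:curvature} then yields
\[
Z_t\le\frac{C\,q_{i,t}\,\omega_{i,t}}{a'\,p_{i,t}^2}\sum_{j\in S}\sqrt{q_{j,t}}\le\frac{C\,\omega_{i,t}}{p_{i,t}}\,\Gamma_t .
\]
As $\sum_{i\in S^*}\omega_{i,t}=1$, these outcomes contribute at most $C\Gamma_t$ to $\E_t[Z_t]$.

It remains to check~\eqref{eq:moments}. We have $X_t\le q_{I_t,t}/p_{I_t,t}\le2$. Since $q_t^*$ is supported on $S^*$,
\[
\E_t[X_t]=-\sum_{j\in S}q_{j,t}\Delta_j\le-\rho_t+|S|/s_t\le-\rho_t+\Gamma_t,
\]
where we used $q_{j,t}\ge p_{j,t}-1/s_t$ and $\sqrt{p_{j,t}/t}\ge1/s_t$. Finally, by Lemma~\ref{lem:variance},
\[
\E_t[X_t^2]\le\sum_i(q_{i,t}-q_{i,t}^*)^2/p_{i,t}\le8q_t(S)+32W_t^2/a_t^2 .
\]
Here $a_t^2=900Ls_t$, and $q_t(S)\le2H\rho_t$ because $H\Delta_j\ge1$ for all $j\in S$.
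\end{proof}

Next we charge the terms $\Gamma_t$ to the regret.

\begin{lemma}\label{lem:self}
For every $m\le n$ and every outcome, $\sum_{t\le m}\Gamma_t\le10\big(Q\sum_{t\le m}\rho_t\big)^{1/2}$.
\end{lemma}

\begin{proof}
Put $L'=L+f(2n)$, $\ell=1+\log n$ and $N_j=\sum_{t\le m}p_{j,t}$. Since $V_{j,t}/(Kt)\le s_n/K\le2n$, we have $\gamma_{j,t}\le6\sqrt{L'/V_{j,t}}$. By Cauchy--Schwarz and Lemma~\ref{lem:harmonic}(b),
\[
\sum_{t\le m}\gamma_{j,t}\le6\sqrt{L'}\Big(\sum_{t\le m}\frac1t\Big)^{1/2}\Big(\sum_{t\le m}\frac t{V_{j,t}}\Big)^{1/2}\le6\sqrt{2L'\ell N_j}.
\]
Likewise $\sum_{t\le m}\sqrt{Lp_{j,t}/t}\le\sqrt{L'\ell N_j}$. To finish, use $6\sqrt2+1\le10$ and
$\sum_{j\in S}\sqrt{N_j}\le(H\sum_{j\in S}\Delta_jN_j)^{1/2}=(H\sum_{t\le m}\rho_t)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:precise}(a)]
By Lemma~\ref{lem:self} and the inequality of arithmetic and geometric means, for every $c>0$ and $m\le n$,
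\begin{equation}\label{eq:absorb}
c\sum_{t\le m}\Gamma_t\le\frac14\sum_{t\le m}\rho_t+100c^2Q .
\end{equation}
Sum~\eqref{eq:drift} over $t\le n$ and take expectations. Since $W\ge0$, we get
\[
0\le CQ-\E\sum_{t\le n}\rho_t+C\,\E\sum_{t\le n}\Gamma_t .
\]
Together with~\eqref{eq:absorb}, this gives $\E[\oR_n]=\E\sum_t\rho_t\le CQ$.

For the high-probability bound, let $M=c_0Q$, where $c_0\ge128$ is an absolute constant chosen below. Let $\lambda=2L/M$, and note that $\lambda\le1/(64H)$. Then $\lambda(X_t+Z_t)\le1$. Using $e^y\le1+y+y^2$ for $y\le1$, and then Lemma~\ref{lem:drift}, we obtain
\begin{align*}
\lambda^{-1}\log\E_t\big[e^{\lambda(X_t+Z_t)}\big]
&\le\E_t[X_t+Z_t]+2\lambda\,\E_t[X_t^2]+2\lambda\,\E_t[Z_t]\\
&\le-\frac{\rho_t}2+C\Gamma_t+\frac{W_t^2}{Ms_t},
\end{align*}
where $C$ does not depend on $c_0$. By Ville's inequality, with probability at least $1-e^{-L}$ we have, for all $m\le n$,
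\[
\sum_{t\le m}(X_t+Z_t)\le\frac M2+\sum_{t\le m}\Big(-\frac{\rho_t}2+C\Gamma_t+\frac{W_t^2}{Ms_t}\Big).
\]
On this event, sum~\eqref{eq:drift} over $t\le m$ and apply~\eqref{eq:absorb}. For $0\le m\le n$ this gives
\[
W_{m+1}+\frac14\sum_{t\le m}\rho_t\le C_1Q+\frac M2+\sum_{t\le m}\frac{W_t}{s_t}\Big(\frac{W_t}M-1\Big),
\]
with an absolute constant $C_1$ that does not depend on $c_0$. Take $c_0=\max(128,2C_1)$. If $W_1,\dots,W_m\le M$, then the right-hand side is at most $M$, and so $W_{m+1}\le M$. By induction the right-hand side is at most $M$ for every $m\le n$. In particular $\sum_{t\le n}\rho_t\le4M$.

Finally, $e^y\le1+2y$ on $[0,1]$, so $\E_t[e^{\Delta_{I_t}}]\le e^{2\rho_t}$. By Ville's inequality, $\oR_n\le2\sum_t\rho_t+L$ with probability at least $1-e^{-L}$. On both events, $\oR_n\le8M+L\le CQ$.
\end{proof}

\subsection{Analysis in the adversarial model}\label{sec:adv}

Here we track the potential itself, $F_t=F(U_{t-1},a_t)$.

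\begin{lemma}\label{lem:pathwise}
For every outcome, $R_n\le C\sqrt{nKL}+\sum_{t\le n}Y_t+\max_iE_i$.
\end{lemma}

\begin{proof}
Move 1 replaces $F$ by $(1-1/s_t)F+x/s_t$, which is at most $F$ because $x\le F$. By Lemma~\ref{lem:round}(c), Move 2 adds at most
\[
\frac{q_{I_t,t}}{p_{I_t,t}}\,g_{I_t,t}+Y_t\le g_{I_t,t}+\frac{2K}{s_t}+Y_t\le g_{I_t,t}+2\sqrt{K/t}+Y_t .
\]
By Lemma~\ref{lem:round}(a), Move 3 adds at most $8\sum_i\gamma_{i,t}$. Using $f(v)\le v$, Cauchy--Schwarz and Lemma~\ref{lem:harmonic}(a), we have
\[
\sum_i\gamma_{i,t}\le6\sum_i\Big(\sqrt{L/V_{i,t}}+\sqrt{1/(Kt)}\Big)\le12\sqrt{KL/t}.
\]
By Lemma~\ref{lem:round}(d), Move 4 adds at most $360\sqrt{KL/t}$. Also $F_1=2a_1\sqrt K\le C\sqrt{nKL}$, since $n\ge K$. Summing over the rounds,
\[
F_{n+1}\le\sum_{t\le n}g_{I_t,t}+\sum_{t\le n}Y_t+C\sqrt{nKL}.
\]
On the other hand, $F_{n+1}\ge U_{i,n}\ge\tG_{i,n}+B_{i,n}=G_{i,n}-E_i$ for every arm $i$.
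\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:precise}(b,c)]
We have $\E_t[Y_t]=\sum_i\sqrt{p_{i,t}/s_t}\le\sqrt{K/t}$, so $\sum_t\E_t[Y_t]\le2\sqrt{nK}$.

With the parameters in (b), $e^{-2f_k}\le4^{1-k}$ for all $k\ge0$. Integrating Lemma~\ref{lem:optimism} over $u$ and summing over the arms gives
\[
\E\Big[\max_i\big(E_i-\sqrt{8nKL}\big)^+\Big]\le Ke^{-2L}\sum_{k\ge0}4^{1-k}\sqrt{\pi\,2^knK}\le C\sqrt{nK}.
\]
Part (b) now follows from Lemma~\ref{lem:pathwise}.

With the parameters in (c), $\sum_{k\ge0}e^{-2f_k}\le1+\sum_{k\ge0}(1+k\log2)^{-2}\le4$. Apply Lemma~\ref{lem:optimism} with $u=0$ to each arm. We get $\max_iE_i\le\sqrt{8nKL}$, except with probability $4Ke^{-2L}\le\delta/2$. Since $Y_t\in[0,1]$, the Hoeffding--Azuma inequality gives $\sum_tY_t\le2\sqrt{nK}+\sqrt{nL/2}$, except with probability $e^{-L}\le\delta/2$. Part (c) follows from Lemma~\ref{lem:pathwise}.
\end{proof}

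\section{Lower bounds}\label{sec:lower}

Both parts of Theorem~\ref{thm:lower} follow from one non-asymptotic statement.

\begin{proposition}\label{prop:attack}
Consider a Bernoulli instance with means in $[\frac14,\frac12]$, and a set $\cA$ of $k\ge1$ arms that all have gap $d>0$. Let $b\ge1$ and $\delta\in(0,\frac18]$, put $t_j=4^j\lceil4b/d\rceil$, and let $J\ge1$ be an integer with $t_J\le n$. Assume that
\begin{equation}\label{eq:regime}
kJ/\delta\ge48^2\qquad\text{and}\qquad bd>8\log(2kJ/\delta).
\end{equation}
Suppose that on this instance an algorithm satisfies
\begin{equation}\label{eq:few}
\sum_{i\in\cA}\E[T_i(n)]\le\frac{kJ\log(kJ/\delta)}{4800\,d^2}.
\end{equation}
Then there is an adversary against which $\P(R_n>b)>\delta$ and $\E[R_n]\ge\delta b-\sqrt n$.
\end{proposition}

\subsection{An undetectable adversary}

Let $\theta=\frac12\log(kJ/(48\delta))$. By~\eqref{eq:regime}, $\theta\ge\frac14\log(kJ/\delta)\ge1$. For $j\in[J]$, \emph{phase} $j$ consists of the rounds in $(t_{j-1},t_j]$.

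For each pair $(i,j)\in\cA\times[J]$, the adversary draws in advance an independent secret bit $\sigma_{ij}$, equal to $1$ with probability $e^{-\theta}/3$. It also keeps a number $\pi_{ij}$, initially $e^{-\theta}/3$. The pair is \emph{alive} until $\pi_{ij}$ first leaves the interval $[e^{-2\theta}/3,\,1/3]$, and dead from then on. In a round $t$ of phase $j$ in which $(i,j)$ is alive, the reward $g_{i,t}$ is Bernoulli with mean
\[
m_{i,t}=\begin{cases}
\mu_i+2d&\text{if }\sigma_{ij}=1,\\[2pt]
\mu_i-2d\,\pi_{ij}/(1-\pi_{ij})&\text{if }\sigma_{ij}=0.
\end{cases}
\]
If arm $i$ is played in such a round, then $\pi_{ij}$ is multiplied by $(\mu_i+2d)/\mu_i$ when the reward is $1$, and by $(1-\mu_i-2d)/(1-\mu_i)$ when it is $0$. It changes at no other time. Every other reward is Bernoulli with mean $m_{i,t}=\mu_i$. All rewards are drawn with fresh randomness.

Since $d\le\frac14$, and $\pi_{ij}\le\frac13$ while the pair is alive, every arm $i\in\cA$ satisfies
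\begin{equation}\label{eq:means}
0\le\mu^*-2d\le m_{i,t}\le\mu^*+d\le\tfrac34\qquad\text{for all }t.
\end{equation}
Call the sequence of played arms and observed rewards the \emph{transcript}. Each $\pi_{ij}$ is a function of the transcript so far.

\begin{claim}\label{cl:invisible}
The transcript has the same law as in the stochastic instance. Given the transcript up to any round, the bits are independent, and $\sigma_{ij}=1$ with probability equal to the current value of $\pi_{ij}$.
\end{claim}

\begin{proof}
We use induction on the round. Given the transcript so far, the choice of $I_t$ is independent of the bits. Suppose that $I_t=i$, that the round lies in phase $j$, and that $(i,j)$ is alive. The conditional mean of the observed reward is then
\[
\pi_{ij}(\mu_i+2d)+(1-\pi_{ij})\mu_i-2d\,\pi_{ij}=\mu_i .
\]
Its likelihood depends on the bits only through $\sigma_{ij}$. So the bits remain conditionally independent, and the update of $\pi_{ij}$ is Bayes' rule. In every other case the reward is Bernoulli with mean $\mu_{I_t}$ and is independent of the bits.
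\end{proof}

\subsection{Analysis of the attack}

Call a pair $(i,j)$ \emph{successful} if $\sigma_{ij}=1$ and the pair never dies.

\begin{claim}\label{cl:success}
With probability at least $2\delta$, some pair is successful.
\end{claim}

\begin{proof}
The numbers $\mu_i$ and $\mu_i+2d$ lie in $[\frac14,\frac34]$, so each update changes $\log\pi_{ij}$ by at most $8d$ in absolute value. By Claim~\ref{cl:invisible}, given the transcript so far and the played arm, the mean of this change is $-\mathrm{kl}(\mu_i,\mu_i+2d)$, where $\mathrm{kl}$ is the binary relative entropy. This mean lies in $[-22d^2,0]$, because $\mathrm{kl}(y,z)\le(y-z)^2/(z(1-z))$.

Let $N_{ij}$ be the number of updates of $\pi_{ij}$. The total change of $\log\pi_{ij}$ is the sum of a drift of size at most $22d^2N_{ij}$ and a martingale with second moment at most $64d^2\,\E[N_{ij}]$. If the pair dies, one of these two terms exceeds $\theta/2$ in absolute value. By the inequalities of Markov and Chebyshev, this has probability at most
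\[
\Big(\frac{44}\theta+\frac{256}{\theta^2}\Big)d^2\,\E[N_{ij}]\le\frac{300d^2}{\theta}\,\E[N_{ij}].
\]
By Claim~\ref{cl:invisible} and~\eqref{eq:few}, $\sum_{i,j}\E[N_{ij}]\le kJ\theta/(1200d^2)$. So at most $kJ/4$ pairs die in expectation. Hence, with probability at least $\frac12$, at least $kJ/2$ pairs never die.

Condition on a complete transcript for which this happens. Each surviving pair has $\pi_{ij}\ge e^{-2\theta}/3=16\delta/(kJ)$. By Claim~\ref{cl:invisible}, at least one of their bits equals $1$ with probability at least $1-e^{-8\delta}\ge4\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:attack}]
Consider, for all $i\in\cA$ and $j\in[J]$, the inequalities
\begin{equation}\label{eq:typical}
G_{i,t_j}\ge\sum_{t\le t_j}m_{i,t}-\frac{d\,t_{j-1}}4,
\qquad
\sum_{t\le t_j}g_{I_t,t}\le\mu^*t_j+\frac{d\,t_{j-1}}4 .
\end{equation}
By the Hoeffding--Azuma inequality, each fails with probability at most $\exp(-d^2t_{j-1}/32)\le e^{-bd/8}$. For the first we use the filtration that includes the bits and all past rewards. For the second we use the filtration of the transcript, together with Claim~\ref{cl:invisible}. By~\eqref{eq:regime}, the total failure probability is less than $\delta$. So, by Claim~\ref{cl:success}, with probability greater than $\delta$ all of~\eqref{eq:typical} holds and some pair $(i,j)$ is successful. For this pair, \eqref{eq:means} gives
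\[
\sum_{t\le t_j}m_{i,t}\ge(\mu^*-2d)\,t_{j-1}+(\mu^*+d)\,3t_{j-1}=\mu^*t_j+d\,t_{j-1},
\]
and therefore $R_{t_j}\ge d\,t_{j-1}/2>b$. We have shown that $\P(\max_{t\le n}R_t>b)>\delta$.

The final adversary acts as above until the first round $t$ with $R_t>b$, and sets all later rewards to $0$. Let $R_n'$ be the regret against it, and keep $R_t$ for the unmodified game run with the same randomness. Then $R_n'>b$ if $\max_tR_t>b$, and $R_n'=R_n$ otherwise. Hence $\P(R_n'>b)>\delta$ and $\E[R_n']\ge\delta b-\E[(-R_n)^+]$. Finally, for an optimal arm $i^*$,
\[
-R_n\le\sum_{t\le n}(g_{I_t,t}-\mu_{I_t})+\sum_{t\le n}(\mu^*-g_{i^*,t}).
\]
Each sum has mean $0$ and variance at most $n/4$: the first by Claim~\ref{cl:invisible}, and the second because $i^*\notin\cA$. So $\E[(-R_n)^+]\le\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We apply Proposition~\ref{prop:attack} to each suboptimal arm $i$ separately, with $\cA=\{i\}$, $d=\Delta_i$, and $J$ as large as possible. With the choices of $b$ and $\delta$ below, \eqref{eq:regime} and the stated estimates hold once $n$ is large enough.

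For (a), take $b=n^{(1+\alpha)/2}$ and $\delta=3n^{-(1-\alpha)/2}\le\frac18$. Then $\delta b-\sqrt n>n^\alpha$, so~\eqref{eq:few} must fail. We have $J\ge\frac{1-\alpha}4\log n$ and $\log(J/\delta)\ge\frac{1-\alpha}2\log n$. Hence $\Delta_i\,\E[T_i(n)]=\Omega((1-\alpha)^2\log^2(n)/\Delta_i)$, and we sum over $i$.

For (b), take $b=n^\alpha$ and the given $\delta$. Again~\eqref{eq:few} must fail. We have $J\ge\frac{1-\alpha}2\log n$ and $J^2\ge K\log n$. The latter gives $\log(J/\delta)\ge\frac12\log(K\log(n)/\delta)$, and we sum over $i$ as before.

The only condition on $n$ that involved $K$ was $J^2\ge K\log n$. If $K-1$ arms have gap $\Delta$, we instead apply the proposition once, with $\cA$ consisting of all these arms. Then $k=K-1$, and $(kJ)^2\ge K\log n$ as soon as $J^2\ge2\log n$. Since $K\le n$, condition~\eqref{eq:regime} also holds beyond a threshold depending only on $\alpha$ and $\Delta$. The failure of~\eqref{eq:few} gives the bound in (b), with $H=k/\Delta$.
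\end{proof}

\appendix
\section{Proofs of the preliminary lemmas}\label{app:standard}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
On $(\max_iU_i,\infty)$, the map $z\mapsto\sum_ia^2/(z-U_i)^2$ decreases from $\infty$ to $0$ and has negative derivative. It is increasing in $a$ and in each $U_i$. Hence $x$ is well defined, smooth and monotone as claimed.

The objective in (a) is concave. At $y=q$ each of its partial derivatives equals $U_i+a/\sqrt{q_i}=x$, so $q$ is a maximizer on the simplex. The value there is $x-\sum_iq_iD_i+2a\sum_i\sqrt{q_i}=F$, because $q_iD_i=a\sqrt{q_i}$. The envelope theorem now gives $\partial_iF$ and $\partial_aF$.

Differentiating $\sum_ja^2/D_j^2=1$ gives $\sum_jD_j^{-3}(\partial_ix-\mathbf 1_{\{j=i\}})=0$, which is the formula for $\partial_ix$. Then $\partial_i^2F=\partial_iq_i=2a^2D_i^{-3}(1-\partial_ix)$, and $a^2D_i^{-3}=q_i^{3/2}/a$. For (c), the number $\kappa x+c$ solves the transformed equation.
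\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:harmonic}]
A harmonic mean is at most the arithmetic mean, so $t/V_{i,t}\le\frac1t\sum_{u\le t}p_{i,u}$. Summing over $i$ gives (a).

For (b), Cauchy--Schwarz gives $(\sum_{u\le t}u)^2\le V_{i,t}\sum_{u\le t}u^2p_{i,u}$. Therefore
\[
\frac t{V_{i,t}}\le\frac4{t(t+1)^2}\sum_{u\le t}u^2p_{i,u}\le2\Big(\frac1{t^2}-\frac1{(t+1)^2}\Big)\sum_{u\le t}u^2p_{i,u}.
\]
After summing over $t\le m$, the coefficient of each $p_{i,u}$ telescopes to at most $2$.
\end{proof}

\end{document}
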